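\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{mythm}{Theorem}
\newtheorem{myassum}[mythm]{Assumption}
\newtheorem{mylemma}[mythm]{Lemma}
\newtheorem{myprop}[mythm]{Proposition}
\newtheorem{mycoro}[mythm]{Corollary}
\newtheorem{myremark}[mythm]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\y}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}

\title{An exponential quantum speedup for optimizing\\ Gaussian Process models with standard kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum algorithms for optimizing the hyperparameters of a Gaussian Process promise an exponential speedup when the kernel matrix is sparse and well conditioned. Standard kernels usually give matrices that are neither, and the speedup is measured against matrix inversion rather than a classical lower bound. We prove that an exponential speedup nevertheless holds, unconditionally in the query model, for the squared exponential kernel. When the $N=2^n$ inputs are the vertices of the hypercube, $\mathcal{O}(\eps^{-2})$ Fourier samples of the labels suffice to maximize the log marginal likelihood globally, to within $\eps$ per data point. For every $\delta>0$ there are a fixed length-scale and a fixed $\eps$ for which a classical algorithm must read $\Omega(N^{1/2-\delta})$ labels to fit the noise variance alone. No kernel and no choice of inputs gives an exponent above $1/2$. We also characterize the isotropic kernels for which the classical cost is a power of $N$. The Mat\'ern and rational quadratic kernels are not among them: their costs are $2^{\Theta(\sqrt{n\log\log n})}$ and $2^{\Theta(\sqrt{n\log n})}$. Fitting all three hyperparameters of the squared exponential model costs $2^{\Theta(\sqrt n)}$.
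\end{abstract}

\section{Introduction}
\label{sec:introduction}

Gaussian Process Regression (GPR) is a Bayesian method for learning a function from noisy observations~\cite{rasmussen}. Its predictions and error bars depend on a few hyperparameters, typically a signal variance, a length-scale and a noise variance. These are usually chosen by maximizing the log marginal likelihood (LML). Evaluating the LML by Cholesky factorization costs $\mathcal{O}(N^3)$ operations for $N$ data points, and an optimizer evaluates it many times.

Quantum linear algebra, beginning with the algorithm of Harrow, Hassidim and Lloyd~\cite{hhl}, can process sparse, well conditioned matrices in time $\polylog(N)$. Its output is approximate, however, and a classical algorithm that is allowed the same error need not invert a matrix or read all of its input. Several proposed exponential speedups in machine learning disappeared once this was taken into account, starting with the work of Tang~\cite{tang}.

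For Gaussian Process (GP) models, Zhao et al.~\cite{zhao} gave a quantum algorithm that evaluates the LML. Hu, Li, Zhang and Jin~\cite{hu} gave one that runs gradient descent on it. They report an exponential speedup for sparse, well conditioned kernel matrices and a cubic speedup for dense ones. Neither paper proves a classical lower bound. Lowe, Kim and Bondesan~\cite{lowe} then showed that, for a fixed bounded kernel and independent inputs from a fixed distribution, the sparsity and the condition number both grow linearly in $N$. The quantum GPR algorithms they examine have no exponential speedup in that setting. This leaves the following question.
\begin{quote}
\emph{Is optimizing a GP model with a standard kernel ever exponentially faster on a quantum computer than on every classical one? If so, for which kernels and which hyperparameters?}
\end{quote}
We answer it for the full factorial design, in which the inputs are the $N=2^n$ vertices of $\{0,1\}^n$. The kernel matrix is known in advance, and both kinds of algorithm query the same list of labels. An exponential speedup occurs for the squared exponential kernel, although its matrix is dense and has condition number $N^{\Omega(1)}$. The size of the speedup depends sharply on the kernel and on what is optimized, as Table~\ref{tab:comparison} shows. There is no conflict with~\cite{lowe}, since our inputs form a grid whose dimension grows with $N$.

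\begin{table}[ht]
\centering
\small
\caption{Earlier results and this work, at a small fixed accuracy. The quantum cost is the reported time for~\cite{zhao,hu} and the number of label queries for this work, where the time is $\polylog(N)$.}
\label{tab:comparison}
\begin{tabular}{l l l c c}
\toprule
\textbf{Result} & \textbf{Kernel} & \textbf{Optimized} & \textbf{Quantum} & \textbf{Classical label queries}\\
\midrule
\cite{zhao,hu} & sparse, well conditioned & any & $\polylog(N)$ & no lower bound given\\
\cite{hu} & dense & any & $\tilde{\mathcal{O}}(N)$ & no lower bound given\\
\midrule
Theorem~\ref{thm:se} & squared exponential & noise & $\mathcal{O}(1)$ & $N^{\Theta(1)}$, up to $N^{1/2-\delta}$\\
Theorem~\ref{thm:kernels} & rational quadratic & noise & $\mathcal{O}(1)$ & $2^{\Theta(\sqrt{n\log n})}$\\
Theorem~\ref{thm:kernels} & Mat\'ern & noise & $\mathcal{O}(1)$ & $2^{\Theta(\sqrt{n\log\log n})}$\\
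Theorem~\ref{thm:joint} & squared exponential & all three & $\mathcal{O}(1)$ & $2^{\Theta(\sqrt n)}$\\
\bottomrule
\end{tabular}
\end{table}

The quantum algorithm is simple. It combines Fourier sampling~\cite{bv} with the known diagonalization of isotropic kernels on the hypercube~\cite{kondor,borovitskiy}. Yamasaki et al.~\cite{yamasaki} used the quantum Fourier transform in a similar way to sample random features without a sparsity assumption, and compared it with known classical algorithms. Our contribution is the classical complexity. To our knowledge, no unconditional superpolynomial separation has been published for hyperparameter optimization with a standard kernel. The learning separation of Liu, Arunachalam and Temme~\cite{liu} uses a specially constructed kernel and a cryptographic assumption. The closest query problem is tolerant low-degree testing in Gaussian space, for which Jain et al.~\cite{jain} prove a classical lower bound linear in the degree. Superpolynomial advantages are known for testing other Fourier properties~\cite{talyuan,chen}.

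Our proof that two label distributions are indistinguishable follows the work on Forrelation~\cite{aa,raztal}, in particular the Gaussian interpolation of Bansal and Sinha~\cite{bs} and the random restrictions of~\cite{chlt}. One of our two constructions is modeled on the dual polynomials of~\cite{spalek,bunthaler}. The new steps are to hide the difference between the distributions in the part of the spectrum to which a prescribed kernel is sensitive, and to turn this into hardness of optimization.

Section~\ref{sec:gp} sets up the optimization problems, and Section~\ref{sec:algorithm} describes the quantum algorithm. Section~\ref{sec:analysis} proves the quantum and classical bounds. Section~\ref{sec:conclusion} discusses limitations, and Appendix~\ref{sec:appendix} contains the two constructions.

\section{GPR and kernel optimization on the hypercube}
\label{sec:gp}

Asymptotic notation refers to $n\to\infty$, with the kernel and the accuracy $\eps\in(0,1)$ fixed. Implied constants may depend on both.

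\subsection{Overview of the model}

GPR treats the label vector $\y=(y_x)_{x\in\{0,1\}^n}$ as a sample from $\mathcal N(0,K)$, where $K=K_f+sI$. Here $K_f=(k(x,x'))_{x,x'}$ is the kernel matrix and $s$ is the noise variance.

\begin{myassum}[Isotropic kernel]\label{assump:kernel}
The kernel is $k(x,x')=\sigma^2\E\exp(-U\|x-x'\|^2)$, where $\sigma^2>0$ and $U$ is a random variable in $(0,\infty)$.
\end{myassum}

By Schoenberg's theorem~\cite{schoenberg}, this covers all nonzero continuous radial kernels that vanish at infinity and are positive semidefinite in every dimension. Let $\ell$ be the length-scale and let $G_a$ be a Gamma variable of shape $a$ and scale $1$. The three standard examples are
\[
U=\frac1{2\ell^2}\ \text{(squared exponential)},\qquad
U=\frac{\nu}{2\ell^2G_\nu}\ \text{(Mat\'ern)},\qquad
U=\frac{G_\alpha}{2\alpha\ell^2}\ \text{(rational quadratic)}.
\]

Define $\rho$ and $\beta$ by $\rho=\tanh\beta=e^{-U}$. Then $K_f=\sigma^2\E\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)^{\otimes n}$ and $1\pm\rho=e^{\pm\beta}/\cosh\beta$. Hence each character $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ is an eigenvector of $K_f$. Its eigenvalue depends only on its \emph{level} $j=|S|$:
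\begin{equation}\label{eqn:eigen}
\lambda_j=\lambda(n-2j),\qquad \lambda(z)=\sigma^2\E\frac{e^{\beta z}}{\cosh^n\beta},\qquad |z|\le n.
\end{equation}
The function $\lambda$ is increasing and log-convex. Let $P_j$ be the orthogonal projector onto level $j$, and let $B_j=2^{-n}\binom nj$ be the fraction of characters at that level.

\begin{mylemma}\label{lem:eigen}
We have $\lambda(z)\le\sigma^2e^{z^2/n}$. For a fixed kernel, $\lambda(r\sqrt n)\to0$ for every fixed $r$. Moreover $\lambda_j\to0$ in probability when $j\sim B$, and $\sum_jB_j\log(1+\lambda_j)\to0$.
\end{mylemma}

\begin{proof}
For $|\xi|\le1$,
\[
\sup_\beta\,(\beta\xi-\log\cosh\beta)=\tfrac12(1+\xi)\log(1+\xi)+\tfrac12(1-\xi)\log(1-\xi)\le\xi^2 .
\]
This gives the first claim. At $z=r\sqrt n$ the integrand in \eqref{eqn:eigen} is therefore at most $e^{r^2}$, and it tends to $0$ for each $\beta>0$. Dominated convergence gives the second claim. The third follows because $(n-2j)/\sqrt n$ has mean $0$ and variance $1$ under $B$. Finally, $\log(1+\lambda_j)\le\sqrt{\lambda_j}$ is bounded in $L^2(B)$, since $\sum_jB_j\lambda_j=\sigma^2$. It is thus uniformly integrable.
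\end{proof}

\subsection{Kernel optimization}

Scale the labels so that $\|\y\|^2=N$. Then $W_j(\y)=\|P_j\y\|^2/N$ defines a probability vector on $\{0,\dots,n\}$. For hyperparameters $\theta$ the LML is
\[
-\tfrac12\y^\top K^{-1}\y-\tfrac12\log|K|-\tfrac N2\log2\pi=-\tfrac N2\big(J(\theta;W(\y))+\log2\pi\big),
\]
where
\begin{equation}\label{eqn:J}
J(\theta;W)=\langle W,h_\theta\rangle+\sum_jB_j\log(\lambda_j+s),\qquad h_\theta(j)=\frac1{\lambda_j+s}.
\end{equation}
We consider two problems.
\begin{itemize}
\item In the \emph{noise problem}, a kernel satisfying Assumption~\ref{assump:kernel} is fixed independently of $n$, and $\theta=s\in[\frac12,2]$.
\item In the \emph{joint problem}, the kernel is squared exponential, and we optimize over $\sigma^2\in[\frac1{100},100]$, $s\in[\frac12,2]$ and all $\ell>0$.
\end{itemize}
A point $\theta$ is \emph{$\eps$-optimal} for $W$ if $J(\theta;W)\le\inf J(\cdot\,;W)+\eps$. For $W=W(\y)$ this means that the LML is within $\eps N/2$ of its supremum. In both problems $h_\theta$ is nondecreasing in $j$ with values in $[0,2]$. In particular,
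\begin{equation}\label{eqn:Jlip}
|J(\theta;W)-J(\theta;W')|\le2\|W-W'\|_1 .
\end{equation}

In the joint problem we replace $\ell$ by the coordinate $c=\beta\sqrt n\in(0,\infty)$, so that $\theta=(\sigma^2,s,c)$. Then
\begin{equation}\label{eqn:joint}
\lambda_j=\sigma^2e^{cu-\Phi(c)},\qquad u=\frac{n-2j}{\sqrt n},\qquad \Phi(c)=n\log\cosh\frac c{\sqrt n}.
\end{equation}
We have $\Phi(0)=\Phi'(0)=0$ and $0\le\Phi''\le1$. Also $\Phi(c)\to c^2/2$ and $\Phi'(c)\to c$, uniformly on bounded sets. A direct computation gives
\begin{equation}\label{eqn:sqrt}
\sum_jB_j\sqrt{\lambda_j}=\sigma\Big(\frac{1+\sqrt{1-\rho^2}}2\Big)^{n/2}\le\sigma e^{-n\rho^2/8}\le\sigma e^{-\min(c^2,n)/16}.
\end{equation}

\begin{mylemma}\label{lem:range}
There is a constant $c_1=c_1(\eps)$ such that, for large $n$ and every probability vector $W$, restricting the joint problem to $c\le2c_1$ raises $\inf J(\cdot\,;W)$ by at most $\eps/4$.
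\end{mylemma}

\begin{proof}
Choose $L$ with $400e^{-L}\le\eps/8$. Then choose $c_1$ with $c_1^2\ge4L$ and $15e^{-c_1^2/16}\le\eps/8$. We show that replacing any $c\ge2c_1$ by $c_1$ raises each term of \eqref{eqn:J} by at most $\eps/8$.

The second term is at least $\log s$ at $c$. At $c_1$ it is at most $\log s+\sum_jB_j\sqrt{2\lambda_j}\le\log s+\eps/8$, by \eqref{eqn:sqrt}.

For the first term, fix $j$. If $c_1u-\Phi(c_1)\ge L$, the new value of $h_\theta(j)$ is at most $100e^{-L}$. Otherwise $u<c_1/2+L/c_1$. By convexity, $\Phi(c)/c\ge\Phi(2c_1)/(2c_1)\ge0.9c_1$ for large $n$. Thus $cu-\Phi(c)\le c(L/c_1-0.4c_1)\le-L$. The old value of $h_\theta(j)$ is then at least $1/s-400e^{-L}$, while the new value is at most $1/s$.
\end{proof}

\section{Quantum algorithm}
\label{sec:algorithm}

\begin{myassum}[Oracles]\label{assump:oracles}
A quantum algorithm has a unitary $O_\y$ with $O_\y|0^n\rangle=N^{-1/2}\sum_xy_x|x\rangle$. A classical algorithm may query $y_x$ at any input $x$. Both know the kernel family, and classical computation is free in the lower bounds.
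\end{myassum}

We state the classical results for labels $\y\in\{-1,1\}^N$. For such labels, $O_\y$ consists of Hadamard gates and one phase query, so the two algorithms use the same oracle. The norm of $\y$ is known, and sampling $x$ with probability proportional to $y_x^2$ is uniform sampling. The lower bounds therefore also hold for the sample-and-query access of~\cite{tang}.

By \eqref{eqn:J}, the LML depends on the labels only through $W(\y)$. Algorithm~\ref{alg:fourier} samples from this distribution.

\begin{algorithm}[ht]
\caption{Optimizing a GP model by Fourier sampling}\label{alg:fourier}
\begin{algorithmic}[1]
\REQUIRE The oracle $O_\y$ and an accuracy $\eps$.
\FOR{$i=1,\dots,M=\lceil60/\eps^2\rceil$}
\STATE Prepare $O_\y|0^n\rangle$, apply a Hadamard gate to every qubit, and measure;
\STATE Record the Hamming weight $j_i$ of the outcome;
\ENDFOR
\STATE Let $\widehat W$ be the empirical distribution of $j_1,\dots,j_M$;
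\STATE Return a point that is $(\eps/2)$-optimal for $\widehat W$, found by classical grid search.
\end{algorithmic}
\end{algorithm}

Two features distinguish it from the algorithms of~\cite{zhao,hu}.
\begin{itemize}
\item It uses no block-encoding of $K$, so neither sparsity nor the condition number enters its cost.
\item The circuit does not depend on $\theta$. One batch of samples approximates the whole likelihood surface, and the result is a global optimum up to $\eps$.
\end{itemize}

\section{Runtime analysis and classical lower bounds}
\label{sec:analysis}

We begin with the quantum algorithm.

\begin{mythm}[quantum cost]\label{thm:quantum}
In either problem, and for every real $\y$ with $\|\y\|^2=N$, Algorithm~\ref{alg:fourier} returns an $\eps$-optimal point with probability at least $2/3$. It uses $\lceil60/\eps^2\rceil$ queries to $O_\y$ and, for fixed $\eps$, $\polylog(N)$ gates, kernel evaluations and arithmetic operations.
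\end{mythm}

\begin{proof}
The $j_i$ are independent with law $W(\y)$. By the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{massart}, the distribution functions of $\widehat W$ and $W(\y)$ are uniformly within $\eps/8$, except with probability $2e^{-M\eps^2/32}\le1/3$. Each $h_\theta$ is monotone with values in $[0,2]$. Summation by parts therefore gives $|J(\theta;\widehat W)-J(\theta;W(\y))|\le\eps/4$ for all $\theta$ at once, which proves correctness.

In the noise problem $|\partial_sJ|\le4$. In the joint problem, Lemma~\ref{lem:range} bounds the range of $c$, and $J$ is $\mathcal{O}(\sqrt n)$-Lipschitz by \eqref{eqn:joint}. A grid of size $\mathrm{poly}(n)$ thus suffices. At each grid point, $\lambda_j=\sum_t\binom ntQ(j,t)k_t$, where $k_t$ is the kernel value at Hamming distance $t$ and $Q$ is defined below.
\end{proof}

Let $R_\eps$ be the least number of queries with which an adaptive randomized classical algorithm finds an $\eps$-optimal point, with probability at least $2/3$, for every $\y\in\{-1,1\}^N$. The rest of this section estimates $R_\eps$.

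\subsection{Two classical estimators}

The upper bounds use two standard estimators. The first samples pairs of inputs, in the spirit of~\cite{aa,kong}. The second is the method of moments.

\begin{mylemma}\label{lem:pairs}
In the noise problem, $R_\eps=\mathcal{O}(1+\max_s\|K_fK^{-1}\|_F)=\mathcal{O}(\sqrt N)$. This holds for every positive semidefinite $N\times N$ matrix $K_f$.
\end{mylemma}

\begin{proof}
Let $A=K_fK^{-1}$, so that $\|A\|\le1$ and $\y^\top K^{-1}\y=(N-\y^\top A\y)/s$. Draw $x_1,\dots,x_q$ and $x'_1,\dots,x'_q$ independently and uniformly. Average $NA_{xx'}y_xy_{x'}$ over the $q^2$ pairs $(x,x')=(x_a,x'_b)$. The mean is $\y^\top A\y/N$. Only pairs that share a sample are correlated, so the variance is at most
\[
\frac{2\|A\y\|^2}{Nq}+\frac{\|A\|_F^2}{q^2}\le\frac2q+\frac{\|A\|_F^2}{q^2}.
\]
The objective is $4$-Lipschitz in $s$, and its determinant term needs no queries. Apply Chebyshev's inequality on a grid of $\mathcal{O}(1/\eps)$ values of $s$.
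\end{proof}

\begin{mylemma}\label{lem:moments}
Let $L\ge1$. With $2^{\mathcal{O}(L)}$ queries and probability at least $2/3$, one can estimate $\sum_jW_j(\y)F(1-2j/n)$ to within $\eps/8$ simultaneously for all $L$-Lipschitz functions $F:[-1,1]\to[0,2]$.
\end{mylemma}

\begin{proof}
By Jackson's theorem, $F$ is within $\eps/16$ of a polynomial of degree $m=\mathcal{O}(L/\eps)$. This polynomial is bounded by $3$ on $[-1,1]$, so its Chebyshev coefficients are at most $6$ in absolute value. Its monomial coefficients therefore have absolute sum at most $3^{m+2}$. Moreover $\sum_jW_j(\y)(1-2j/n)^i=\E y_xy_{x'}$, where $x$ is uniform and $x'$ is reached from $x$ by $i$ steps of the simple random walk. Estimate these moments for $i\le m$ to within $3^{-m-2}\eps/16$ by sampling.
\end{proof}

\subsection{Hard label distributions}

Let $Q(j,t)$ be the average of $\chi_S(x)$ over $|S|=j$ and $|x|=t$. This is the normalized Krawtchouk polynomial. It is symmetric in $j$ and $t$, has degree $t$ in $j$, and satisfies $Q(j,n-t)=(-1)^jQ(j,t)$.

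For $V\in\mathbb R^{n+1}$ put $C_V(t)=\sum_jV_jQ(j,t)$. The matrix with entries $C_V(|x\oplus x'|)$ equals $\sum_jNV_j\binom nj^{-1}P_j$, so it is a covariance matrix when $V\ge0$. For $V=B$ it is the identity.

For probability vectors $V$ and $V'$, draw independent sets $S$ and $S'$ whose sizes have these laws and which are uniform given their sizes. Let $V*V'$ be the law of $|S\triangle S'|$, and extend $*$ bilinearly. Then $C_{V*V'}=C_VC_{V'}$ and $\|V*V'\|_1\le\|V\|_1\|V'\|_1$.

Given $V\ge0$ of total mass $v\le1$, we define a distribution $\mathcal D_V$ on labels. First draw a centered Gaussian field $Z$ with covariance $C_V(|x\oplus x'|)$. Then draw independent signs $y_x$ with means $m_x=\frac12\sin Z_x$.

\begin{mylemma}[random labels]\label{lem:labels}
Let $\y\sim\mathcal D_V$.
\begin{enumerate}
\item[(a)] The mean of $W(\y)$ is
\begin{equation}\label{eqn:Wbar}
\overline W(V)=\Big(1-\frac{e^{-v}\sinh v}4\Big)B+\frac{e^{-v}}4\sum_{i\ \mathrm{odd}}\frac{V^{*i}}{i!}.
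\end{equation}
\item[(b)] If $V_j\le n^{-3}\binom nj$ for all $j$, then $\E\|W(\y)-\overline W(V)\|_1=\mathcal{O}(n^{-1/2})$.
\item[(c)] If $V'\ge0$ also has mass $v$, then the acceptance probabilities of a randomized $q$-query algorithm under $\mathcal D_V$ and $\mathcal D_{V'}$ differ by $\mathcal{O}(q\sqrt n\,\|C_{V-V'}\|_\infty)$.
\end{enumerate}
\end{mylemma}

\begin{proof}
(a) For $x\ne x'$,
\[
\E y_xy_{x'}=\tfrac18\E\big[\cos(Z_x-Z_{x'})-\cos(Z_x+Z_{x'})\big]=\tfrac14e^{-v}\sinh C_V(|x\oplus x'|).
\]
Also $y_x^2=1$. Hence $\E y_xy_{x'}=C_{\overline W(V)}(|x\oplus x'|)$ for all $x,x'$. Now take the trace against $P_j/N$.

(b) The matrix $A=P_j-B_jI$ has zero diagonal and norm at most $1$, and $NW_j(\y)=\tr P_j+\y^\top A\y$. Given $Z$, the form $\y^\top A\y$ has mean $m^\top Am$ and variance at most $4\|Am\|^2+2\|A\|_F^2\le3N$. The gradient of $m^\top Am$ with respect to $Z$ has squared norm at most $N/4$. The covariance of $Z$ has norm at most $Nn^{-3}$. The Gaussian Poincar\'e inequality gives $\Var(m^\top Am)\le N^2n^{-3}/4$. Thus $\Var W_j(\y)=\mathcal{O}(n^{-3})$. Sum the standard deviations over $j$.

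(c) By averaging, it suffices to treat a deterministic decision tree of depth $q$ with values in $\{0,1\}$. Let $F$ be its multilinear extension. For every such tree on $N$ variables, the Fourier coefficients of degree two satisfy
\begin{equation}\label{eqn:growth}
\sum_{\{x,x'\}}|\widehat F(\{x,x'\})|\le Cq\sqrt{1+\log N}
\end{equation}
with an absolute constant $C$. See~\cite{tal} and \cite[Theorem 1.8]{ssw}.

Fix $m\in[-\frac12,\frac12]^N$. Independently for each $x$, leave that variable free with probability $\frac12$, and otherwise fix it to a random sign of mean $2m_x$. The restriction $F_R$ is again a tree of depth at most $q$, and $\E F_R(w)=F(m+w/2)$. Comparing the coefficients of $w_xw_{x'}$ gives $\frac14\partial_x\partial_{x'}F(m)=\E\widehat{F_R}(\{x,x'\})$. Let $\widetilde F(z)=F(\frac12\sin z)$, with the sine taken in each coordinate. By \eqref{eqn:growth}, at every point $z$,
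\[
\sum_{x\ne x'}|\partial_x\partial_{x'}\widetilde F(z)|=\mathcal{O}(q\sqrt n).
\]
Let $Z$ and $Z'$ be independent fields for $V$ and $V'$. Gaussian integration by parts yields
\[
\E\widetilde F(Z)-\E\widetilde F(Z')=\frac12\int_0^1\sum_{x,x'}C_{V-V'}(|x\oplus x'|)\,\E\,\partial_x\partial_{x'}\widetilde F\big(\sqrt\tau Z+\sqrt{1-\tau}Z'\big)\,d\tau .
\]
The terms with $x=x'$ vanish because the masses agree. The left side is the difference of the acceptance probabilities.
\end{proof}

We will perturb a distribution $\mathcal D_{V^0}$ whose optimum is near a known point $\theta_0$, and follow one partial derivative $\partial$ of the objective. Let $B^{(\rho)}$ be the binomial law with parameters $n$ and $(1-\rho)/2$, so that $C_{B^{(\rho)}}(t)=\rho^t$.
\begin{itemize}
\item In the noise problem, take $V^0=0$, $\theta_0=1$ and $\partial=\partial_s$.
\item In the joint problem, take $V^0=\frac14B^{(\rho_0)}$ with $\rho_0=\tanh n^{-1/2}$. Put $\sigma_0^2=e^{-1/4}/16$ and $s_0=1-\sigma_0^2$. Take $\theta_0=(\sigma_0^2,s_0,1)$ and $\partial=\partial_c$.
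\end{itemize}

\begin{mylemma}[reference point]\label{lem:reference}
The following hold in both problems.
\begin{enumerate}
\item[(a)] On a fixed ball around $\theta_0$, the first and second derivatives in $\theta$ of $h_\theta(j)$ and $J(\theta;W)$ are bounded, uniformly in $n$, $j$ and the probability vector $W$.
\item[(b)] For every $r>0$ there is a $\zeta>0$ such that, for large $n$, every $\zeta$-optimal point for $\overline W(V^0)$ is within distance $r$ of $\theta_0$.
\end{enumerate}
\end{mylemma}

\begin{proof}
In the noise problem, (a) follows from $s\ge\frac12$. By Lemma~\ref{lem:eigen}, $J(s;B)\to1/s+\log s$ uniformly in $s$, which gives (b).

Now consider the joint problem. Near $\theta_0$, equation \eqref{eqn:joint} shows that the first two derivatives of $\log\lambda_j$ are $\mathcal{O}(1+|u|)$ and that $|u|=\mathcal{O}(1+|\log\lambda_j|)$. Every first or second derivative of $(\lambda+s)^{-1}$ that involves the variable $\log\lambda$ is $\mathcal{O}(e^{-|\log\lambda|})$. This bounds the derivatives of $h_\theta$. Those of $\log(\lambda_j+s)$ are $\mathcal{O}(1+u^2)$, which has bounded mean under $B$. This proves (a).

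For (b), note that $(B^{(\rho_0)})^{*i}=B^{(\rho_0^i)}$. By the Cauchy--Schwarz inequality, $\|B^{(\rho)}-B\|_1^2\le(1+\rho^2)^n-1$. For $\rho=\rho_0^i$ this tends to $0$ uniformly over $i\ge3$. By \eqref{eqn:Wbar}, the vector $\overline W(V^0)$ is therefore within $o(1)$ in $\ell_1$ of $\sigma_0^2B^{(\rho_0)}+s_0B$, whose entries are $B_j/h_{\theta_0}(j)$. Hence, uniformly in $\theta$,
\begin{equation}\label{eqn:kl}
J(\theta;\overline W(V^0))-J(\theta_0;\overline W(V^0))=\sum_jB_j\,\phi\Big(\frac{h_\theta(j)}{h_{\theta_0}(j)}\Big)+o(1),\qquad\phi(t)=t-1-\log t\ge0 .
\end{equation}
Suppose that (b) fails. Then, along a sequence of $n$, there are points at distance more than $r$ from $\theta_0$ for which the sum in \eqref{eqn:kl} tends to $0$. Pass to a subsequence on which they converge to $(\sigma^2,s,c)$, allowing $c\in[0,\infty]$. Under $B$, the pair $(u,\lambda_j)$ converges in law to $(X,\sigma^2e^{cX-c^2/2})$ with $X$ standard normal. If $c=\infty$, the second entry is $0$, by \eqref{eqn:sqrt}. Fatou's lemma forces
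\[
\sigma^2e^{cX-c^2/2}+s=\sigma_0^2e^{X-1/2}+s_0\quad\text{almost surely}.
\]
This implies $(\sigma^2,s,c)=\theta_0$, a contradiction.
\end{proof}

Call $\mu\in\mathbb R^{n+1}$ a \emph{witness} if $\sum_j\mu_j=0$, $\|\mu\|_1=2$ and $|\mu_j|\le n^{-3}\binom nj$ for all $j$. Put $g=\partial h_{\theta_0}$. In the noise problem, $g_j=-(1+\lambda_j)^{-2}$. The quantity $\langle\mu,g\rangle$ measures how much $\mu$ changes the gradient of the LML, and $\|C_\mu\|_\infty$ measures how much it changes the correlation between two labels.

\begin{myprop}\label{prop:reduction}
Suppose that for all large $n$ there is a witness $\mu$ with $|\langle\mu,g\rangle|\ge a$, where $a>0$ is a constant. In the joint problem, suppose also that $|\langle\mu,g\rangle|\ge\|g\|_\infty/2$. Then, for every sufficiently small fixed $\eps$,
\[
R_\eps=\Omega\Big(\frac1{\sqrt n\,\|C_\mu\|_\infty}\Big).
\]
\end{myprop}

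\begin{proof}
Choose $r$ so that the ball of radius $2r$ around $\theta_0$ lies in the parameter set and in the ball of Lemma~\ref{lem:reference}(a). Decrease $r$ until $\|\partial h_\theta-g\|_\infty\le a/12$ whenever $|\theta-\theta_0|\le r$. Take $\zeta$ from Lemma~\ref{lem:reference}(b).

The positive and negative parts $\mu^\pm$ of $\mu$ are probability vectors. For a constant $\eta\le1/12$, put $V^\pm=V^0+\eta\mu^\pm$ and $W^\pm=\overline W(V^\pm)$. The two vectors $V^\pm$ have the same mass $v\le1/3$, and they satisfy the hypothesis of Lemma~\ref{lem:labels}(b) for large $n$. By \eqref{eqn:Wbar}, $\|W^\pm-\overline W(V^0)\|_1=\mathcal{O}(\eta)$. Fix $\eta$ so that this distance is at most $\zeta/8$ and $2\eta^2\le a/4$.

We first show that the two gradients differ near $\theta_0$. Since $\|(V^+)^{*i}-(V^-)^{*i}\|_1\le2\eta\,iv^{i-1}$,
\[
W^+-W^-=\tfrac14\eta e^{-v}(\mu+E),\qquad\|E\|_1\le2(\cosh v-1)\le\tfrac18 .
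\]
We have $|\langle E,g\rangle|\le|\langle\mu,g\rangle|/4$. In the joint problem this follows from the extra hypothesis. In the noise problem it follows from $\|g\|_\infty\le1$ and $\|E\|_1\le2\eta^2$, since there $v=\eta$. As $\|\mu+E\|_1\le3$, we obtain for $|\theta-\theta_0|\le r$
\begin{equation}\label{eqn:gap}
|\partial J(\theta;W^+)-\partial J(\theta;W^-)|\ge\tfrac14\eta e^{-v}\big(\tfrac34a-\tfrac14a\big)\ge\frac{\eta a}{12}.
\end{equation}

Next, let $\Theta^\pm$ be the set of $2\eps$-optimal points for $W^\pm$, where $\eps\le\min(\zeta/4,r^2)$. By \eqref{eqn:Jlip}, a point $\theta\in\Theta^\pm$ is $\zeta$-optimal for $\overline W(V^0)$, so $|\theta-\theta_0|\le r$. A step of length $\sqrt\eps$ from $\theta$ lowers $J(\cdot\,;W^\pm)$ by at most $2\eps$. Taylor's formula and Lemma~\ref{lem:reference}(a) then give $|\partial J(\theta;W^\pm)|\le C\sqrt\eps$, with $C$ independent of $\eps$. If $2C\sqrt\eps<\eta a/12$, then \eqref{eqn:gap} shows that $\Theta^+$ and $\Theta^-$ are disjoint.

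Finally, let $\y\sim\mathcal D_{V^\pm}$. By Lemma~\ref{lem:labels}(b) and \eqref{eqn:Jlip}, with probability $1-o(1)$ every $\eps$-optimal point for $W(\y)$ lies in $\Theta^\pm$. Run an optimizer and accept if its output lies in $\Theta^+$. The two acceptance probabilities differ by at least $1/3-o(1)$. Apply Lemma~\ref{lem:labels}(c).
\end{proof}

\begin{myremark}
The hard instances of the noise problem have a benign landscape. For $\|W-B\|_1=\mathcal{O}(\eta)$, the second derivative of $J$ in $\log s$ is $1/s+\mathcal{O}(\eta)+o(1)$. For small $\eta$ the objective is therefore strongly convex in $\log s$, and exact gradient descent converges linearly. Since $J$ is Lipschitz in $s$, the lower bounds also apply to finding the maximizer of the LML to a small constant accuracy.
\end{myremark}

\subsection{The noise variance}

For the squared exponential kernel, $\beta$ is a constant determined by $\tanh\beta=e^{-1/(2\ell^2)}$, and
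\begin{equation}\label{eqn:gamma}
\lambda_j=\sigma^2e^{-2\beta(j-\gamma n)},\qquad\gamma=\frac12\Big(1-\frac{\log\cosh\beta}\beta\Big)\in\Big(0,\frac12\Big).
\end{equation}
The model thus treats the levels below $\gamma n$ as signal and the levels above it as noise. Define the Shannon and collision entropies
\[
H_1(\gamma)=-\gamma\log_2\gamma-(1-\gamma)\log_2(1-\gamma),\qquad H_2(\gamma)=-\log_2\big(\gamma^2+(1-\gamma)^2\big).
\]

\begin{mythm}[squared exponential kernel]\label{thm:se}
Fix $\sigma^2,\ell,\delta>0$. For every sufficiently small fixed $\eps$, the noise problem for the squared exponential kernel satisfies
\[
R_\eps=\Omega\big(N^{H_2(\gamma)/2-\delta}\big)\qquad\text{and}\qquad R_\eps=\mathcal{O}\big(N^{H_1(\gamma)/2}\big).
\]
\end{mythm}

\begin{proof}
Lemma~\ref{lem:wave} provides witnesses with $|\langle\mu,g\rangle|=\Omega(1)$ and $\|C_\mu\|_\infty=\mathcal{O}(N^{-H_2(\gamma)/2+\delta/2})$. The lower bound follows from Proposition~\ref{prop:reduction}.

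For the upper bound, observe that
\[
1<\frac{1-\gamma}\gamma=\frac{-\log(1-\rho)}{\log(1+\rho)}\le\frac{1+\rho}{1-\rho}=e^{2\beta}.
\]
Hence $e^{2\beta p}=(1-\gamma)/\gamma$ for some $p\in(0,1]$. We have $(\lambda/(\lambda+s))^2\le\min(1,2\lambda)\le(2\lambda)^p$. By \eqref{eqn:gamma},
\[
\|K_fK^{-1}\|_F^2\le(2\sigma^2)^p\sum_j\binom nj\Big(\frac\gamma{1-\gamma}\Big)^{j-\gamma n}=(2\sigma^2)^pN^{H_1(\gamma)} .
\]
Apply Lemma~\ref{lem:pairs}.
\end{proof}

For $\ell=1$, the theorem places $R_\eps$ between $N^{0.42}$ and $N^{0.47}$. For $\ell=1/2$, it gives $R_\eps=\Omega(N^{0.49})$.

\begin{mycoro}\label{coro:optimal}
For every $\delta>0$ there are constants $\ell,\eps>0$ for which the noise problem for the squared exponential kernel takes $\mathcal{O}(1)$ quantum queries and $\Omega(N^{1/2-\delta})$ classical queries. No kernel and no set of inputs gives an exponent above $1/2$.
\end{mycoro}

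\begin{proof}
As $\ell\to0$ we have $\gamma\to\frac12$ and $H_2(\gamma)\to1$. Combine Theorems~\ref{thm:quantum} and~\ref{thm:se} with Lemma~\ref{lem:pairs}.
\end{proof}

We now turn to general kernels. The classical cost is a power of $N$ exactly when the mixture in Assumption~\ref{assump:kernel} does not contain arbitrarily short length-scales.

\begin{mythm}[all isotropic kernels]\label{thm:kernels}
Fix a kernel satisfying Assumption~\ref{assump:kernel}. For every sufficiently small fixed $\eps$, the noise problem satisfies the following.
\begin{enumerate}
\item[(a)] If $U$ is bounded, then $R_\eps=N^{\Omega(1)}$. Otherwise $R_\eps=N^{o(1)}$.
\item[(b)] For every Mat\'ern kernel, $R_\eps=2^{\Theta(\sqrt{n\log\log n})}$.
\item[(c)] For every rational quadratic kernel, $R_\eps=2^{\Theta(\sqrt{n\log n})}$.
\end{enumerate}
\end{mythm}

\begin{proof}
Choose a compact interval in $(0,\infty)$ that contains $\beta$ with positive probability. Since $\log\cosh\beta<\beta$, there is a $\kappa\in(0,\frac12)$ such that $(1-2\kappa)\beta-\log\cosh\beta$ is positive on this interval. Thus $\lambda((1-2\kappa)n)\to\infty$, while $\lambda(0)\to0$. For large $n$ we may therefore define $0<z_0<z_1<(1-2\kappa)n$ by
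\[
\lambda(z_0)=\frac1{100},\qquad\lambda(z_1)=\frac8\eps .
\]

\emph{A general lower bound.} Suppose that $(\log\lambda)'\ge\omega$ to the right of $z_0$, where $n^{-1/2}\le\omega\le1$. Let $j_0$ be the least even integer with $n-2j_0\le z_0$. Let $w$ be the least even integer with $2w\ge4+\log(10^4)/\omega$. Then $\lambda_{j_0}\le1/100$ and $\lambda_{j_0-w}\ge100$, so
\[
\big|g_{j_0}-\tfrac12(g_{j_0-w}+g_{j_0+w})\big|\ge1.01^{-2}-\tfrac12(10^{-4}+1)>0.48 .
\]
For large $n$ we have $\kappa n\le j_0\le(1-\kappa)n$ and $w\le\kappa n/40$. Lemma~\ref{lem:difference} gives a witness with $|\langle\mu,g\rangle|\ge1/3$ and $\|C_\mu\|_\infty\le2^{-\Omega(n\omega)}$. By Proposition~\ref{prop:reduction},
\begin{equation}\label{eqn:lower}
R_\eps\ge2^{\Omega(n\omega)} .
\end{equation}

\emph{A general upper bound.} Suppose that $U$ is unbounded. For each fixed $\xi\in(0,1)$, some interval $[\tau,\xi]$ with $\tau>0$ contains $\beta$ with positive probability. On it, $\beta\xi-\log\cosh\beta\ge\tau\xi/2$. Thus $\lambda(\xi n)\to\infty$, and so $z_1=o(n)$. Also $z_1/\sqrt n\to\infty$ by Lemma~\ref{lem:eigen}. Log-convexity and the same lemma give, for $z\le z_1$,
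\[
(\log\lambda)'(z)\le\frac{\log\lambda(2z_1)-\log\lambda(z_1)}{z_1}=\mathcal{O}(z_1/n).
\]
Hence $F_s(\xi)=1/(\lambda(\min(n\xi,z_1))+s)$ is $\mathcal{O}(z_1)$-Lipschitz on $[-1,1]$, and $|F_s(1-2j/n)-h_s(j)|\le\eps/8$. Lemma~\ref{lem:moments} estimates $J$ to within $\eps/4$ for all $s$ at once. Therefore
\begin{equation}\label{eqn:upper}
R_\eps\le2^{\mathcal{O}(z_1)} .
\end{equation}

\emph{Part (a).} If $U$ is bounded, then $\beta\ge\beta_0>0$ almost surely, so $(\log\lambda)'\ge\beta_0$. Apply \eqref{eqn:lower} with $\omega=\min(\beta_0,1)$. Otherwise apply \eqref{eqn:upper} with $z_1=o(n)$.

\emph{Parts (b) and (c).} Put $L=\log\log n$ for the Mat\'ern kernel and $L=\log n$ for the rational quadratic kernel. As $t\to\infty$, the density of $U$ at $t$ is $\Theta(t^{-\nu-1})$ in the first case and $\Theta(t^{\alpha-1}e^{-2\alpha\ell^2t})$ in the second. Let $n^{-1/2}\le\tau\le n^{-1/4}$. The event $\tau\le\beta\le2\tau$ says that $U$ lies in an interval of length $\log2+o(1)$ whose endpoints are $\Theta(\log n)$. There are thus constants $a_1,a_2>0$ such that, for large $n$ and all such $\tau$,
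\begin{equation}\label{eqn:tails}
e^{-a_1L}\le\Pr(\tau\le\beta\le2\tau)\le\Pr(\beta\le2\tau)\le e^{-a_2L}.
\end{equation}

Take $z=r\sqrt{nL}$ and $\tau=z/(2n)$. For $\beta\in[\tau,2\tau]$ we have $\beta z-n\log\cosh\beta\ge3z^2/(8n)$. Thus $\lambda(z)\ge\sigma^2e^{(3r^2/8-a_1)L}$, which tends to infinity for a large constant $r$. So $z_0<z_1=\mathcal{O}(\sqrt{nL})$, and \eqref{eqn:upper} gives the upper bounds.

Splitting the expectation at $\beta=n^{-1/4}$ and using \eqref{eqn:tails} gives $\lambda(0)\le\sigma^2(e^{-a_2L}+e^{-\sqrt n/3})$. By log-convexity, to the right of $z_0$,
\[
(\log\lambda)'\ge\frac{\log\lambda(z_0)-\log\lambda(0)}{z_0}=\Omega\big(\sqrt{L/n}\big).
\]
Now \eqref{eqn:lower} gives the lower bounds.
\end{proof}

\subsection{All three hyperparameters}

\begin{mythm}[joint optimization]\label{thm:joint}
For every sufficiently small fixed $\eps$, the joint problem has $R_\eps=2^{\Theta(\sqrt n)}$. The same holds if only the length-scale is optimized, with $\sigma^2=\sigma_0^2$ and $s=s_0$.
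\end{mythm}

\begin{proof}
For the upper bound, restrict to $c\le2c_1$ by Lemma~\ref{lem:range}. By \eqref{eqn:joint}, $h_\theta(j)$ is then an $\mathcal{O}(\sqrt n)$-Lipschitz function of $1-2j/n$. Apply Lemma~\ref{lem:moments}.

For the lower bound, $g_j=-(u-\Phi'(1))\lambda_j/(\lambda_j+s_0)^2$. As a function of $u\in\mathbb R$, this converges uniformly to
\[
g_\infty(u)=-\frac{(u-1)\,\sigma_0^2e^{u-1/2}}{(\sigma_0^2e^{u-1/2}+s_0)^2},
\]
which is continuous, is not identically zero, and vanishes at $\pm\infty$. Let $u_0$ maximize $|g_\infty|$. Choose $w_0>0$ with $|g_\infty(u_0\pm w_0)|\le|g_\infty(u_0)|/10$. Take even integers $j_0$ and $w$ with $(n-2j_0)/\sqrt n\to u_0$ and $2w/\sqrt n\to w_0$. Lemma~\ref{lem:difference} with $\kappa=1/4$ gives a witness with
\[
|\langle\mu,g\rangle|\ge0.8\,|g_\infty(u_0)|-o(1),\qquad\|C_\mu\|_\infty\le2^{-\Omega(\sqrt n)} .
\]
Since $\|g\|_\infty\le|g_\infty(u_0)|+o(1)$, Proposition~\ref{prop:reduction} applies. The proofs of Lemma~\ref{lem:range} and Proposition~\ref{prop:reduction} move only the coordinate $c$, so they also give the last claim.
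\end{proof}

\begin{myremark}
Fitting three hyperparameters is classically cheaper than fitting the noise variance alone. By Lemma~\ref{lem:range}, a free length-scale may be taken so short that the passage from signal to noise is spread over $\Omega(\sqrt n)$ levels. At a fixed length-scale it takes $\mathcal{O}(1)$ levels. In each of the four cases of Table~\ref{tab:comparison}, a passage of width $w$ costs $2^{\Theta(n/w)}$ classical queries.
\end{myremark}

\section{Conclusion}
\label{sec:conclusion}

Optimizing a GP model with a standard kernel can be exponentially faster on a quantum computer. On the hypercube, a constant number of Fourier samples determines the likelihood surface to constant accuracy per data point. A classical algorithm needs a superpolynomial number of labels in $n$ for the Mat\'ern and rational quadratic kernels, and close to $\sqrt N$ labels for the squared exponential kernel with a short length-scale. Sparsity and good conditioning are not needed for the advantage.

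The results have several limitations. They are query separations, and so presuppose coherent access to the labels. They use a complete design in dimension $\log_2N$ and do not cover scattered or low-dimensional inputs. The hard labels are not drawn from the model being fitted, and the accuracy $\eps$ in the lower bounds is a small constant that we have not optimized. Finally, the two exponents in Theorem~\ref{thm:se} agree only in the limit $\ell\to0$. The exact exponent at a fixed length-scale remains open.

\appendix

\section{Construction of the witnesses}
\label{sec:appendix}

Let $b_j=\binom njp^j(1-p)^{n-j}$. Averaging $e^{i\omega|S|}\chi_S(x)$ over a set $S$ that contains each coordinate independently with probability $p$ gives
\begin{equation}\label{eqn:generating}
\sum_jb_je^{ij\omega}Q(j,t)=(1-p+pe^{i\omega})^{n-t}(1-p-pe^{i\omega})^t .
\end{equation}
The two factors satisfy
\begin{equation}\label{eqn:modulus}
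|1-p\pm pe^{i\omega}|^2=1-2p(1-p)(1\mp\cos\omega).
\end{equation}
If $pn$ is an integer, it is a mode of $b$, and so $b_{pn}\ge1/(n+1)$.

The first witness is a binomial law modulated at frequencies near $\pm\pi/2$, where both factors are small.

\begin{mylemma}\label{lem:wave}
Consider the noise problem for a fixed squared exponential kernel. For every $\delta>0$ and all large $n$, there is a witness $\mu$ with $|\langle\mu,g\rangle|=\Omega(1)$ and $\|C_\mu\|_\infty=\mathcal{O}(N^{-H_2(\gamma)/2+\delta})$.
\end{mylemma}

\begin{proof}
We may assume that $\delta<H_2(\gamma)/2$. By \eqref{eqn:gamma}, we can write $\lambda_j=e^{-2\beta(j-j_0-\tau)}$ with an integer $j_0=\gamma n+\mathcal{O}(1)$ and $\tau\in[0,1]$. Then $-g_j=f(j-j_0-\tau)$, where $f(t)=(1+e^{-2\beta t})^{-2}$ increases from $0$ to $1$. Define
\[
D_\tau(\omega)=\sum_{m\in\mathbb Z}\big(f(m-\tau)-f(m-1-\tau)\big)e^{-im\omega}.
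\]
The coefficients decay exponentially, uniformly in $\tau$, and they sum to $1$. Thus $D_\tau$ is real analytic with $D_\tau(0)=1$, and it cannot vanish on an interval.

Fix a small constant $d>0$. Let $\varphi\ge0$ be a smooth even function on $[-\pi,\pi]$, not identically zero, and supported where $|\cos\omega|\le d$. Put
\[
\psi_\tau(m)=\int_{-\pi}^\pi\varphi(\omega)D_\tau(\omega)(1-e^{i\omega})e^{im\omega}\,d\omega .
\]
This sequence is real, because $D_\tau(-\omega)=\overline{D_\tau(\omega)}$. Two integrations by parts give $|\psi_\tau(m)|\le C/(1+m^2)$, uniformly in $\tau$. Summation by parts gives
\begin{equation}\label{eqn:pairing}
\sum_m\psi_\tau(m)f(m-\tau)=\int_{-\pi}^\pi\varphi(\omega)|D_\tau(\omega)|^2\,d\omega\ge a_0>0 .
\end{equation}
The constant $a_0$ can be chosen independently of $\tau$, since the integral is positive and continuous in $\tau\in[0,1]$.

Take $p=j_0/n$ and define $\tilde\mu_j=(b_j/b_{j_0})\,\psi_\tau(j-j_0)$. The ratio $b_{j_0+m}/b_{j_0}$ is at most $1$, and it tends to $1$ for each fixed $m$. Hence $\|\tilde\mu\|_1=\mathcal{O}(1)$. By \eqref{eqn:pairing} and dominated convergence, $|\langle\tilde\mu,g\rangle|\ge a_0-o(1)$.

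On the support of $\varphi$, the quantity \eqref{eqn:modulus} is at most $p^2+(1-p)^2+d/2$, and $p\to\gamma$. By \eqref{eqn:generating},
\[
\|C_{\tilde\mu}\|_\infty=\mathcal{O}\Big(n\,\big(\gamma^2+(1-\gamma)^2+d\big)^{n/2}\Big)=\mathcal{O}\big(N^{-H_2(\gamma)/2+\delta}\big),
\]
provided that $d$ is small enough. In particular, the total mass $C_{\tilde\mu}(0)$ of $\tilde\mu$ is exponentially small. Subtract it from the entry $j_0$, which at most doubles $\|C_{\tilde\mu}\|_\infty$. Then rescale to $\ell_1$ norm $2$, and call the result $\mu$. The scale factor is $\Theta(1)$, because $a_0-o(1)\le\|\tilde\mu\|_1=\mathcal{O}(1)$. Finally, $b_j/\binom nj\le(1-p)^n$ for large $n$, so $|\mu_j|/\binom nj$ is exponentially small.
\end{proof}

The second witness approximates a second difference while annihilating all polynomials of low degree. Let $e_j$ denote the unit vector at level $j$.

\begin{mylemma}\label{lem:difference}
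Fix $\kappa\in(0,\frac12)$. Let $j_0$ and $w$ be even integers with $\kappa n\le j_0\le(1-\kappa)n$ and $2\le w\le\kappa n/40$. For large $n$ there is a witness $\mu$ with
\[
\big\|\mu-e_{j_0}+\tfrac12(e_{j_0-w}+e_{j_0+w})\big\|_1\le\frac1{10},\qquad
\|C_\mu\|_\infty\le2(n+1)\exp\Big(-\frac{\kappa^2n}{40w}\Big).
\]
\end{mylemma}

\begin{proof}
Let $m=\lfloor\kappa n/(40w)\rfloor$ and $T=\{0,\pm1\}\cup\{\pm20i:1\le i\le m\}$. For $q\in T$, put $a_q=\prod_{q'\in T\setminus\{q\}}(q-q')^{-1}$. These are the weights of the divided difference on $2m+3$ nodes, so they annihilate all polynomials of degree at most $2m+1$. We use the identity
\[
\prod_{1\le i'\le m,\ i'\ne i}|i^2-i'^2|=\frac{(m+i)!\,(m-i)!}{2i^2}
\]
to obtain
\[
\frac{a_{\pm1}}{a_0}=-\frac12\prod_{i=1}^m\Big(1-\frac1{400i^2}\Big)^{-1},\qquad
\Big|\frac{a_{\pm20i}}{a_0}\Big|=\frac{(m!)^2}{(400i^2-1)(m+i)!\,(m-i)!}\le\frac1{400i^2-1}.
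\]
Hence $\sum_q(a_q/a_0)\,e_{j_0+wq}$ is within $1/50$ in $\ell_1$ of $e_{j_0}-\frac12(e_{j_0-w}+e_{j_0+w})$. Let $\mu$ be its rescaling to $\ell_1$ norm $2$, which moves it by at most another $1/50$. This proves the first bound. The vector $\mu$ has total mass zero and is supported on even levels $j$ with $\min(j,n-j)\ge\kappa n/2$. It is therefore a witness for large $n$.

Since $Q(j,t)$ has degree $t$ in $j$, we have $C_\mu(t)=0$ for $t\le2m+1$. Since the support is even, $C_\mu(n-t)=C_\mu(t)$. It remains to treat $\min(t,n-t)\ge2m+2$, in which case $t(n-t)/n\ge m+1$.

Apply \eqref{eqn:generating} with the roles of $j$ and $t$ exchanged and with $p=t/n$. By \eqref{eqn:modulus}, its right side has modulus at most $\exp(-2p(1-p)\min(j,n-j))$ for every $\omega$. Its Fourier coefficient at frequency $t$ is $b_tQ(j,t)$, and $b_t\ge1/(n+1)$. Thus, on the support of $\mu$,
\[
|Q(j,t)|\le(n+1)\,e^{-\kappa t(n-t)/n}\le(n+1)\,e^{-\kappa(m+1)} .
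\]
The second bound follows from $m+1\ge\kappa n/(40w)$.
\end{proof}

\end{document}
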